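# A Characterization of Quasi-Bayesian Theory on Finite Spaces by Irrelevance and Independence Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walley's concepts of irrelevance and independence satisfy most of the semi-graphoid axioms when beliefs are closed convex sets of probability measures, updated by the generalized Bayes rule. This paper proves a converse on finite spaces. Take any class of monotone functionals that commute with positive affine changes of utility, and suppose it contains ordinary expectations and is closed under compounding and limits. Take any representation-independent updating rule that respects product models. Suppose that, in every strictly positive model, functions of independent variables are independent. Then the class consists of all linear, all lower, or all upper expectations, and the rule is the generalized Bayes rule on those models. Two further results are proved. If the generalized Bayes rule is taken as given, concavity or convexity of a single functional can be derived without the closure assumptions. For events of zero lower probability, exactly one representation-independent convention makes irrelevance an asymmetric semi-graphoid.

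## 1 Introduction

Quasi-Bayesian theory rests on two commitments: beliefs are closed convex sets of probability measures, and they are updated by the generalized Bayes rule [18]. Cozman [2] showed that Walley's irrelevance is then an asymmetric semi-graphoid, and that Walley's independence is an incomplete semi-graphoid. He argued that the axioms that survive are the ones worth having. Later work examined the graphoid properties in more detail [4], for sets of desirable gambles [15], and under regular conditioning [3].

Both commitments have rivals. Hurwicz and Choquet functionals need not be lower or upper expectations [8], and several updating rules compete with the generalized Bayes rule [1, 10, 11]. Walley's definitions make sense for all of them. One may therefore ask whether Cozman's theorems favor Quasi-Bayesian theory at all, or whether the rivals do equally well.

This paper shows that they do not, within the framework of Section 3: finite spaces, monotone functionals that commute with positive affine maps, three closure properties, and two postulates on updating. Neither convexity nor any formula for conditioning is assumed. Both follow, for strictly positive models, from the demand that *functions of independent variables be independent*. The only theories left are the Bayesian one and the Quasi-Bayesian one, the latter read through lower or through upper expectations (Theorem 1). Theorem 2 removes the closure assumptions when the generalized Bayes rule is given. Theorem 3 deals with events of zero lower probability.

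Earlier foundations postulate the two commitments separately. Convexity comes from superadditivity in Walley's theory [18] and from uncertainty aversion in that of Gilboa and Schmeidler [9]. The generalized Bayes rule comes from coherence [18], or from an axiom of Pires [16] that expresses its defining equation through preferences. Grove and Halpern [12] showed that representation independence does not determine how sets of measures are updated. They needed seven postulates to do so, one of which says that a set is updated measure by measure. Independence conditions have been used to derive expected utility [14] and to restrict choice functions [6]. I know of no earlier derivation of convex sets of measures from a semi-graphoid axiom.

## 2 Semi-graphoid Axioms

All outcome spaces in this paper are finite, and a variable is a function on an outcome space. The axioms are stated in Dawid's form [5], with the numbering of [2]. In A3 and A4, $W$ is a function of $Y$.

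- **A1** $X \perp\!\!\!\perp Y \mid Z$ implies $Y \perp\!\!\!\perp X \mid Z$.
- **A2** $X \perp\!\!\!\perp Y \mid X$.
- **A3** $X \perp\!\!\!\perp Y \mid Z$ implies $X \perp\!\!\!\perp W \mid Z$.
- **A4** $X \perp\!\!\!\perp Y \mid Z$ implies $X \perp\!\!\!\perp Y \mid (W,Z)$.
- **A5** $X \perp\!\!\!\perp Y \mid Z$ and $X \perp\!\!\!\perp W \mid (Y,Z)$ together imply $X \perp\!\!\!\perp (Y,W) \mid Z$.

A *semi-graphoid* satisfies all five axioms. An *asymmetric semi-graphoid* is required to satisfy A2–A5, and an *incomplete semi-graphoid* A1–A4. For irrelevance, $X \perp\!\!\!\perp Y \mid Z$ is read as "$Y$ is irrelevant to $X$ given $Z$."

## 3 Theories of Uncertainty

A *gamble* is a real function on an outcome space $\Omega$, and $I_A$ is the indicator of the event $A$.

**Definition 1.** A *prevision* on $\Omega$ is a real functional $V$ on gambles such that $f\le g$ implies $V[f]\le V[g]$, and $V[af+b]=aV[f]+b$ for all $a\ge0$ and all real $b$. It is *positive* if there is $\eta>0$ with $V[f+I_{\{\omega\}}]\ge V[f]+\eta$ for all $f$ and $\omega$.

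These are the functionals of invariant biseparable preferences [8]. Every prevision satisfies $|V[f]-V[g]|\le\max|f-g|$. The *conjugate* of $V$ is the prevision $V^*[f]=-V[-f]$. A prevision on $k$ points is also written as a function of $k$ real arguments.

A *credal set* $K$ is a nonempty closed convex set of probability measures. A prevision is concave (equivalently, superadditive) if and only if it is the *lower expectation* $\min_{P\in K}E_P[f]$ of a credal set [18, Chapter 3]. Likewise, the convex previsions are the *upper expectations*. A lower or upper expectation is positive exactly when every outcome has positive lower probability.

**Definition 2.** A *theory* is a class $\mathcal T$ of previsions, on all finite spaces, with the following properties.

- **T1** It contains every linear expectation $E_P$.
- **T2** If $G\in\mathcal T$ is defined on a set $J$, and $V_j\in\mathcal T$ is defined on $\Omega$ for each $j\in J$, then $h\mapsto G[j\mapsto V_j[h]]$ belongs to $\mathcal T$.
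- **T3** It contains the pointwise limit of any convergent sequence of its members on a fixed space.

Property T2 says that an experiment may be run in two stages. The compound prevision is positive whenever all the $V_j$ are. Taking point evaluations as the $V_j$ shows that a theory is closed under marginalization and relabeling.

The linear expectations form a theory. So do the lower expectations, the upper expectations, the self-conjugate previsions, and all previsions. Any family of previsions generates a smallest theory.

**Definition 3.** An *updating rule* for $\mathcal T$ assigns a prevision $V[\cdot|A]$ on $\Omega$ to each positive $V\in\mathcal T$ on $\Omega$ and each nonempty event $A$, subject to two postulates.

- **U1** Let $X$ and $X'$ take values in the same finite set. If $V[g(X)I_A]=V'[g(X')I_{A'}]$ for all $g$, then $V[g(X)|A]=V'[g(X')|A']$ for all $g$.
- **U2** Let $G,L\in\mathcal T$ be positive, and let $V[h]=G[y\mapsto L[h(\cdot,y)]]$ on the product space with coordinates $X$ and $Y$. Then $V[g(X)|Y=y]=L[g]$.

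Postulate U1 is a form of van Fraassen's representation independence (see [12]). Updated beliefs about $X$ depend only on prior beliefs about the variable that equals $X$ on $A$ and equals a dummy symbol elsewhere. In particular, $V[f|A]$ depends only on the values of $f$ on $A$.

Postulate U2 says that if the model $L$ is adopted for $X$ whatever the value of $Y$, then observing $Y$ leaves $L$ in place. A one-point $G$ gives $V[\cdot|\Omega]=V$. Some postulate of this kind is needed: the rule that returns $\min_A f$ whenever $A\ne\Omega$ satisfies U1, but under it two nonconstant variables are never independent.

The *generalized Bayes rule* takes $V[f|A]$ to be the solution $\lambda$ of
$$V[(f-\lambda)I_A]=0. \tag{1}$$
For positive $V$ the left side is continuous, strictly decreasing and changes sign, so the solution is unique. This is an updating rule for every theory. For a lower expectation it gives $\min_{P\in K}E_P[f|A]$. Maximum likelihood updating [10] and relative maximum likelihood updating [1] are other updating rules for lower expectations.

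**Lemma 1.** *Let $V,L,G\in\mathcal T$ be positive, with $G$ defined on two points. If $V[g(X)I_A]=G(L[g],0)$ for all $g$, then $V[g(X)|A]=L[g]$ for all $g$. This applies in particular if $V[g(X)I_A]=cL[g]$ with $0<c<1$.*

*Proof.* In the product model of U2, the gamble that equals $g(X)$ when $Y$ takes its first value, and zero otherwise, has prevision $G(L[g],0)$. Apply U1 and U2. For the last statement, take $G$ linear. ∎

Walley's concepts can now be stated for any theory and rule.

**Definition 4.** Under a positive $V$, variable $Y$ is *irrelevant* to $X$ given $Z$ if
$$V[g(X)|Y=y,Z=z]=V[g(X)|Z=z]$$
for all $g$ and all $y,z$ such that $\{Y=y,Z=z\}$ is nonempty. The variables are *independent* given $Z$ if each is irrelevant to the other given $Z$. A constant $Z$ is omitted.

## 4 Quasi-Bayesian Theory from the Semi-graphoid Axioms

**Theorem 1.** *For a theory $\mathcal T$ with an updating rule, the following are equivalent.*

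- *(a) Irrelevance is an asymmetric semi-graphoid under every positive $V\in\mathcal T$.*
- *(b) Independence is an incomplete semi-graphoid under every positive $V\in\mathcal T$.*
- *(c) Under every positive $V\in\mathcal T$, if $X$ and $Y$ are independent, then any function of $X$ is independent of any function of $Y$.*
- *(d) $\mathcal T$ is the class of all linear expectations, of all lower expectations, or of all upper expectations, and the rule is the generalized Bayes rule.*

The proof first shows that every other theory contains one of three explicit previsions. It then shows that each of these violates (c), and finally determines the rule.

The first tool is a law of large numbers. Such laws are known for lower expectations [7], and the usual exponential bound turns out not to need concavity. Define previsions on $\Omega^n$ by $V^1=V$ and $V^{n+1}[h]=V[\omega\mapsto V^n[h(\omega,\cdot)]]$. Write $S_nf=f(\omega_1)+\dots+f(\omega_n)$.

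**Lemma 2.** *If $V[f]<0$, then $V^n[I_{\{S_nf\ge0\}}]\to0$. If $V[f]>0$, then $V^n[I_{\{S_nf>0\}}]\to1$.*

*Proof.* Let $V[f]<0$. As $e^{\theta f}=1+\theta f+O(\theta^2)$, some $\theta>0$ has $V[e^{\theta f}]<1$. By monotonicity, and by homogeneity applied at each stage,
$$0\le V^n[I_{\{S_nf\ge0\}}]\le V^n[e^{\theta S_nf}]=V[e^{\theta f}]^n\to0.$$
For the second statement, apply the first to $V^*$ and $-f$, and use $(V^*)^n=(V^n)^*$. ∎

Write $\wedge$ for minimum and $\vee$ for maximum. The cases in the next lemma parallel the monotone idempotent part of Post's lattice of Boolean functions [17].

**Lemma 3.** *Every theory other than the three in (d) contains one of the previsions*
$$\operatorname{median}(x,y,z),\qquad x\wedge(y\vee z),\qquad x\vee(y\wedge z). \tag{2}$$

*Proof.* Let $V\in\mathcal T$. For each $n$, partition $\Omega^n$ into $k$ cells $C_1,\dots,C_k$, some possibly empty. The previsions
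$$(x_1,\dots,x_k)\mapsto V^n\Big[\sum_jx_jI_{C_j}\Big]$$
belong to $\mathcal T$. They are uniformly Lipschitz and vanish at zero, so a subsequence converges pointwise to some $M\in\mathcal T$. This construction is used twice.

*(i) If $V[f]+V[-f]<0$ for some $f$, then $x\wedge y$ belongs to $\mathcal T$.* Add a constant to $f$ so that $V[f]<0$ and $V[-f]<0$. Use the cells $\{S_nf\ge0\}$ and $\{S_nf<0\}$. Lemma 2 gives $M(1,0)=M(0,1)=0$, so $M(x,y)=x\wedge y$ by Definition 1.

*(ii) If $V$ is not concave, then $\mathcal T$ contains a prevision $M$ with*
$$M(1,1,0)=M(1,0,1)=1,\qquad M(1,0,0)=0. \tag{3}$$
There are $f,g$ with $V[f+g]<V[f]+V[g]$. Add constants so that $V[f]>0$, $V[g]>0$ and $V[f+g]<0$. Use the cells
$$C_1=\{S_nf>0,\ S_ng>0\},\quad C_2=\{S_nf>0,\ S_ng\le0\},\quad C_3=\{S_nf\le0\}.$$
Then $C_1\cup C_2=\{S_nf>0\}$, $C_1\cup C_3\supseteq\{S_ng>0\}$ and $C_1\subseteq\{S_n(f+g)\ge0\}$. Lemma 2 gives (3).

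For $x\ge y\ge z$, Expression (3) implies
$$y=M(y,y,z)\le M(x,y,z)\le M(x,y,y)=y. \tag{4}$$
The same argument applies when $x\ge z\ge y$. Hence $M(x,y,z)=y\vee z$ whenever $x\ge y\vee z$.

There are now three cases.

*Case 1: $V[f]+V[-f]<0$ for some $V\in\mathcal T$ and some $f$.* By (i), T1 and T2, the theory contains all minima of finitely many linear expectations. By T3 it contains all lower expectations. If it contains anything else, then by (ii) it contains
$$M(x,\ x\wedge y,\ x\wedge z)=x\wedge(y\vee z).$$

*Case 2: $V[f]+V[-f]>0$ for some $V\in\mathcal T$ and some $f$.* The conjugates of the members of $\mathcal T$ form a theory to which Case 1 applies. So $\mathcal T$ is the class of upper expectations, or it contains $x\vee(y\wedge z)$.

*Case 3: every member of $\mathcal T$ is self-conjugate.* A concave self-conjugate prevision is linear. So either $\mathcal T$ is the class of linear expectations, or it contains a self-conjugate $M$ satisfying (3). In the latter case $M$ is zero on the three unit vectors and one on their complements. Argument (4) then applies to every ordering of $x,y,z$, and $M$ is the median. ∎

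**Lemma 4.** *If $\mathcal T$ contains one of the previsions (2), then (c) fails for every updating rule.*

*Proof.* Call that prevision $t$. In all three cases $t(0,0,s)=t(0,s,0)=0$ for every $s$, while $t(0,s,s)\neq0$ for at least one of $s=1$ and $s=-1$.

Let $\Omega=\{1,2,3,4\}^2$, with coordinates $X$ and $Y$, and let $E$ be the uniform expectation. Put
$$D_1h=h(1,1)-h(2,1)-h(1,2)+h(2,2),$$
$$D_2h=h(3,3)-h(4,3)-h(3,4)+h(4,4).$$
Each $E+D_j/32$ is a positive linear expectation. Therefore
$$V[h]=t\Big(E[h],\ E[h]+\tfrac{1}{32}D_1h,\ E[h]+\tfrac{1}{32}D_2h\Big)=E[h]+\tfrac1{32}\,t(0,D_1h,D_2h)$$
is a positive member of $\mathcal T$.

If $h$ depends on one coordinate only, then $D_1h=D_2h=0$. If $h$ vanishes outside a single row or column, then at least one of $D_1h$ and $D_2h$ is zero. In both situations $V[h]=E[h]$. Thus
$$V[g(X)I_{\{Y=y\}}]=\tfrac14E[g(X)]=\tfrac14V[g(X)],$$
and likewise with $X$ and $Y$ exchanged. By Lemma 1, $X$ and $Y$ are independent.

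Let $X'$ and $Y'$ be the residues of $X$ and $Y$ modulo 2. For $h=g(X')I_{\{Y'=1\}}$, both $D_1h$ and $D_2h$ equal $s=g(1)-g(0)$. So $V[h]=\frac12L[g]$, where
$$L[g]=\tfrac12\big(g(0)+g(1)\big)+\tfrac1{16}\,t(0,s,s).$$
Here $L=t(E_p,E_q,E_q)$ with $p(1)=1/2$ and $q(1)=9/16$, so $L$ is a positive member of $\mathcal T$. Lemma 1 gives $V[g(X')|Y'=1]=L[g]$. For one of $s=\pm1$ this differs from $V[g(X')]=\frac12(g(0)+g(1))$. Hence $X'$ and $Y'$ are not independent. ∎

**Lemma 5.** *If $\mathcal T$ is one of the three theories in (d), and (c) holds, then the rule is the generalized Bayes rule.*

*Proof.* It suffices to consider $A\ne\Omega$. For a linear expectation $E_P$, apply Lemma 1 with $c=P(A)$, with $L$ the expectation under $P(\cdot|A)$ on $A$, and with an $A$-valued variable that is the identity on $A$. This gives Bayes' rule.

Now let $\mathcal T$ be the class of lower expectations. For upper expectations, replace minima and infima over measures by maxima and suprema. Let $V$ have credal set $K$, in which every outcome has probability at least $\eta>0$. For $P\in K$, let $q_P=P(\cdot|A)$, a distribution on $A$. Let $r_P$ be the distribution of $I_A$ on $\{0,1\}$. All entries of $q_P$ and $r_P$ are at least $\eta$.

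Fix an integer $n\ge1+2/\eta$, and put $a=\eta/(2n)$ and $b=\eta/2$. Given a distribution $p$ on a set $S$ with entries at least $\eta$, let $R(p)$ be the set of distributions on $S\times\{1,\dots,n\}$ that have marginal $p$ and have all entries in $[a,b]$.

Each entry takes every value $v\in[a,b]$ as one ranges over $R(p)$. Indeed, put mass $v$ at $(s,j)$, and divide $p(s)-v\in[\eta/2,1]$ equally among the other $n-1$ points above $s$. Divide every other $p(s')$ into $n$ equal parts. All the resulting entries lie in $[a,b]$.

Define a positive lower expectation on a product space, with coordinates $X$ and $Y$, by
$$V'[h]=\inf\{E_{q\times r}[h]:\ P\in K,\ q\in R(q_P),\ r\in R(r_P)\}.$$
Let $L[g]=V'[g(X)]$. Whatever $P$ and $q$ are, $r(y)$ ranges over all of $[a,b]$. Hence
$$V'[g(X)I_{\{Y=y\}}]=\min_{v\in[a,b]}vL[g]=G(L[g],0),$$
where $G$ is the lower expectation on two points whose first probability ranges over $[a,b]$. By Lemma 1, $Y$ is irrelevant to $X$. The same argument shows that $X$ is irrelevant to $Y$.

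Let $X_0\in A$ and $Y_0\in\{0,1\}$ be the first components of $X$ and $Y$. By (c), for every gamble $f$ on $\Omega$,
$$V'[f(X_0)|Y_0=1]=V'[f(X_0)]=\min_{P\in K}E_P[f|A].$$
On the other hand,
$$V'[f(X_0)I_{\{Y_0=1\}}]=\min_{P\in K}P(A)E_P[f|A]=V[fI_A].$$
By U1, $V[f|A]=\min_{P\in K}E_P[f|A]$. ∎

*Proof of Theorem 1.* If a variable is irrelevant to $X$, it is irrelevant to every function of $X$, directly from Definition 4. With A3, this shows that (a) implies (c). Axioms A1 and A3 show that (b) implies (c). Lemmas 3, 4 and 5 show that (c) implies (d).

That (d) implies (a) and (b) is due to Cozman [2] (see also [4]); a short proof is included for completeness. By conjugation, take $V$ to be a positive lower expectation. Axioms A2 and A5 for irrelevance, and A1 and A2 for independence, are immediate.

Suppose $Y$ is irrelevant to $X$ given $Z$. Fix $z$ and $g$, and put $k=(g(X)-V[g(X)|Z=z])I_{\{Z=z\}}$. By (1), $V[k]=0$ and $V[kI_{\{Y=y\}}]=0$ for every $y$. For any set $B$ of values of $Y$, superadditivity gives
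$$V[kI_{\{Y\in B\}}]\ge0,\qquad V[kI_{\{Y\notin B\}}]\ge0,\qquad V[kI_{\{Y\in B\}}]+V[kI_{\{Y\notin B\}}]\le V[k]=0.$$
So $V[kI_{\{Y\in B\}}]=0$. This proves A3 for irrelevance, and A4 follows because $Y$ determines $W$.

For independence, it remains to show that if $X$ is irrelevant to $Y$ given $Z$, then it is also irrelevant given $(W,Z)$. Put $\lambda=V[g(Y)|W=w,Z=z]$ and $k=(g(Y)-\lambda)I_{\{W=w\}}$, which is a function of $Y$. By (1), $V[k|Z=z]=0$. Hence $V[k|X=x,Z=z]=0$, and (1) gives $V[g(Y)|X=x,W=w,Z=z]=\lambda$. ∎

**Corollary 1.** *In a theory with an updating rule, independence is a semi-graphoid under every positive prevision if and only if the theory consists of the linear expectations and the rule is Bayes' rule.*

*Proof.* Stochastic conditional independence is a semi-graphoid [5]. Conversely, Theorem 1 leaves only three theories. Cozman [2, Section 5] gives a credal set with positive probabilities for which independence violates A5. It excludes both lower and upper expectations. ∎

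## 5 Irrelevance for a Single Prevision

Lemma 3 uses arbitrarily long compound experiments and their limits. If Expression (1) is accepted as the definition of conditioning, these are not needed to derive concavity or convexity.

Call $F$ a *randomization* of a prevision $V$ on $\Omega$ if
$$F[h]=\sum_{j=1}^3\alpha_j\,V\big[\omega\mapsto E_{p_{j,\omega}}[h]\big],$$
where $\alpha$ is a probability vector and the $p_{j,\omega}$ are strictly positive distributions on one finite space. Thus a precise device selects $j$, the experiment described by $V$ yields $\omega$, and a second precise device selects the outcome. Every randomization is positive.

**Theorem 2.** *Let conditioning be defined by (1). A prevision $V$ is a lower or an upper expectation if and only if irrelevance satisfies A3 under every randomization of $V$.*

*Proof.* Randomizations of a lower or upper expectation are of the same kind, so they satisfy A3 by Theorem 1. Suppose now that $V$ is neither concave nor convex. The idea is to make a failure of concavity cancel a failure of convexity.

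Take a segment on which $V$ falls below its chord, and let $f_1$ be the first point at which the shortfall is largest. If $e_1$ is the direction of the segment, then for all small $\varepsilon>0$,
$$J_1=V[f_1]-\tfrac12V[f_1+\varepsilon e_1]-\tfrac12V[f_1-\varepsilon e_1]<0.$$
In the same way there are $f_2$ and $e_2$ for which the corresponding quantity $J_2$ is positive for all small $\varepsilon$.

Let $\rho(f)=V[f]+V[-f]$. If $\rho$ is identically zero, take $f_3=0$. Otherwise use homogeneity to choose $f_3$ with $|\rho(f_3)|\ge2+\max(|\rho(f_1)|,|\rho(f_2)|)$.

Put $\alpha_3=1/2$, and choose positive $\alpha_1,\alpha_2$ with sum $1/2$ and $\alpha_1J_1+\alpha_2J_2=0$. Let
$$N[(g_1,g_2,g_3)]=\sum_j\alpha_jV[g_j],$$
a prevision on $\{1,2,3\}\times\Omega$. For $y=(\sigma,\tau)\in\{-1,1\}^2$, define
$$v_y=(f_1+\sigma\varepsilon e_1,\ f_2+\tau\varepsilon e_2,\ f_3),\qquad a_y=v_y-N[v_y],\qquad a=\tfrac14\sum_ya_y.$$
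Then
$$N[a_y]=0,\qquad N[a]=\alpha_1J_1+\alpha_2J_2=0,\qquad N\big[\tfrac12(a_{(1,1)}+a_{(1,-1)})\big]=\alpha_2J_2>0. \tag{5}$$

Let $\delta=-N[-a]=-\sum_j\alpha_j\rho(f_j)$. Either $V$ is self-conjugate and $\delta=0$, or $|\delta|\ge1$. Put $r_y=1$ in the first case and $r_y=1+(a_y-a)/\delta$ in the second. As $a_y-a\to0$ when $\varepsilon\to0$, one can fix $\varepsilon$ so that every $r_y$ is strictly positive. The average of the $r_y$ is $1$.

The gamble $b_y=\delta r_y-a_y$ equals $-a_y$ in the first case and $\delta-a$ in the second. In both cases,
$$N[b_y]=0,\qquad N\Big[\tfrac14\sum_yb_y\Big]=0. \tag{6}$$

For $i\in\{1,2,3\}\times\Omega$, define a distribution for $X\in\{0,1\}$ and $Y\in\{-1,1\}^2$ by
$$p_i(1,y)=\tfrac18r_y(i)+\tfrac\kappa4a_y(i),\qquad p_i(0,y)=\tfrac18r_y(i)-\tfrac\kappa4a_y(i),$$
with $\kappa>0$ small enough to make all entries positive. Let $F[h]=N[i\mapsto E_{p_i}[h]]$, a randomization of $V$.

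For $g_+=X-\frac12$ and $g_-=\kappa\delta-g_+$,
$$E_{p_i}[g_+I_{\{Y=y\}}]=\tfrac\kappa4a_y(i),\qquad E_{p_i}[g_-I_{\{Y=y\}}]=\tfrac\kappa4b_y(i).$$
By (1), (5) and (6), $F[g_\pm|Y=y]=0=F[g_\pm]$ for every $y$. Every function of $X$ has the form $cg_\pm+c'$ with $c\ge0$, so $Y$ is irrelevant to $X$. But the last part of (5) gives $F[g_+I_{\{\sigma=1\}}]>0$, and so $F[g_+|\sigma=1]>0$. The first component of $Y$ is therefore not irrelevant to $X$, and A3 fails. ∎

## 6 Irrelevance and Zero Lower Probabilities

Return to lower expectations, no longer assumed positive, and write $\underline P$ and $\overline P$ for lower and upper probability. Use the generalized Bayes rule when $\underline P(A)>0$.

A *convention* assigns a lower expectation $V[\cdot|A]$ to each pair $(V,A)$ with $\underline P(A)=0<\overline P(A)$, subject to U1. Definition 4 is now applied to those $y,z$ for which $\overline P(Y=y,Z=z)>0$.

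One convention is regular extension, which conditions every measure that gives $A$ positive probability. Another is the *vacuous convention*
$$V[f|A]=\min\{f(\omega):\ \omega\in A,\ \overline P(\{\omega\})>0\}.$$
Apart from ignoring outcomes of zero upper probability, this is the choice made in [2].

**Theorem 3.** *The vacuous convention is the only convention under which irrelevance satisfies A3 for every lower expectation. Under it, irrelevance is an asymmetric semi-graphoid.*

*Proof.* Adopt the vacuous convention. Axioms A2 and A5 are immediate, and A4 follows from A3. To prove A3, suppose $Y$ is irrelevant to $X$ given $Z$. Fix $z$, and discard the values $y$ with $\overline P(Y=y,Z=z)=0$. Let $C=\{Y\in B,Z=z\}$ for a nonempty set $B$ of remaining values.

If all remaining events $\{Y=y,Z=z\}$ have positive lower probability, the superadditivity argument in the proof of Theorem 1 applies. Otherwise, let $S$ be the set of $x$ with $\overline P(X=x,Z=z)>0$. By irrelevance, each remaining event admits exactly these values of $X$ with positive upper probability, and $V[g(X)|Z=z]=\min_Sg$.

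If $\underline P(C)=0$, the convention gives $V[g(X)|C]=\min_Sg$. If $\underline P(C)>0$, then $\underline P(Z=z)>0$, so for each $x\in S$ some measure in the credal set has $P(X=x|Z=z)=1$. That measure has $P(X=x|C)=1$, and again $V[g(X)|C]=\min_Sg$. This proves A3.

Now take any convention satisfying A3.

*Step 1.* Suppose $X$ takes values in $S$ and, for some $0<b\le1$,
$$V[g(X)I_A]=\min\big(0,\ b\min_Sg\big)\quad\text{for all }g. \tag{7}$$
The claim is that $V[g(X)|A]=\min_Sg$.

For fixed $b$, situation (7) can be realized for every finite set $S$: take all measures on $S\cup\{*\}$ that give $A=S$ probability at most $b$. By U1, the update is a lower expectation $U_S$ on $S$ that does not depend on the realization. Also by U1, $U_S[g]=U_{S'}[g\circ\pi]$ for every surjection $\pi:S'\to S$.

Take $|S'|=m|S|$ and a measure $p$ in the credal set of $U_{S'}$. Let $s$ minimize $g$. Let $\pi$ send the $|S|-1$ least probable points onto $S\setminus\{s\}$, and all other points to $s$. The former points have total mass below $1/m$, so
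$$\min g\le U_S[g]\le E_p[g\circ\pi]\le\min g+(\max g-\min g)/m.$$
The claim follows as $m\to\infty$.

*Step 2.* Let $V$ have credal set $K$, and let $\underline P(A)=0<\overline P(A)$. Let $S$ be the set of outcomes in $A$ with positive upper probability. Choose $P_0\in K$ with $P_0(A)=0$. By convexity, choose $P_1\in K$ with $b=\min_{s\in S}P_1(s)>0$. Fix an integer $n\ge1+1/b$.

Let $K'$ consist of the distributions $P'$ of $(X,Y)\in S\times\{0,\dots,n\}$ such that:

- $P'(Y=y)\le b$ for each $y\ge1$;
- some $P\in K$ satisfies $P'(X=s,Y\ge1)=P(s)$ for all $s\in S$.

This is a credal set; let $V'$ be its lower expectation. Every $P\in K$ occurs in the second condition, as its mass on $S$ can be divided equally among $y=1,\dots,n$. Hence
$$V'[f(X)I_{\{Y\ge1\}}]=V[fI_A]. \tag{8}$$

Using $P_0$, every point mass at $(s,0)$ belongs to $K'$, so $V'[f(X)]=\min_Sf$. The same value is obtained given $Y=0$. This follows from the generalized Bayes rule if $\overline P(A)<1$, and from Step 1 (with constant $1$ in (7)) if $\overline P(A)=1$.

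For $y\ge1$, the event $\{Y=y\}$ can have probability zero. It can also carry mass $b$ concentrated at any chosen $s$: use $P_1$, and divide the rest of its mass on $S$ among the other $n-1$ nonzero values of $Y$. So (7) holds for this event, and $V'[f(X)|Y=y]=\min_Sf$.

Thus $Y$ is irrelevant to $X$. Axiom A3 gives $V'[f(X)|Y\ge1]=\min_Sf$. By (8) and U1, $V[f|A]=\min_Sf$. ∎

## 7 Conclusion

Within the framework of Section 3, the axioms that Walley's concepts retain are enough to recover the theory in which those concepts were defined. All five axioms for independence leave only Bayesian theory. Dropping A5 admits closed convex sets of measures with the generalized Bayes rule, and nothing else. The remaining freedom is whether a credal set is summarized by its lower or by its upper expectations, and the two choices give the same irrelevance relation.

The results also attach a definite cost to the alternatives. The Hurwicz functional $\alpha\min+(1-\alpha)\max$, with $0<\alpha<1$ and at least three outcomes, is neither concave nor convex. In any theory that contains it, whatever the updating rule, there are independent variables with dependent functions. The same happens for credal sets under maximum likelihood updating, and under every other rule satisfying U1 and U2 except the generalized Bayes rule. The refusal to learn from events of zero lower probability, often seen as a defect of the vacuous convention, cannot be repaired without giving up A3 or U1.

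The results concern finite spaces and real-valued previsions, so they do not cover choice functions or lexicographic models. Positive homogeneity is assumed in Definition 1, which leaves out variational preferences [13] that are not of the maxmin kind. Whether A3 also forces homogeneity is left open.
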